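# A Finite Network of Two-Expert Mixtures Is Universal for Any Number of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks built from copies of the sigmoid gradient algorithm that convexly combines two experts. Each copy sees only its two inputs and the desired signal, and it minimizes its own squared error. We prove that for every $M$, one fixed finite network competes with the best convex combination of $M$ experts, with no multiplicative factor and no approximation floor. The guarantee holds on every bounded individual sequence, for all but a bounded number of dyadic learning rates. It rests on a geometric theorem: the point of a polytope nearest to the origin is computed exactly by a fixed finite circuit whose only operation is to take the nearest point of a segment. The smallest universal network has between $2^{\Omega(M)}$ and $2^{M^{O(1)}}$ units. For three experts we give an explicit network.

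## I. Introduction

A standard way to choose online between two adaptive algorithms is to mix their outputs with a sigmoid weight trained by gradient descent [1]. Donmez, Tunc and Kozat [2] analyzed this mixture without a statistical model. They bounded its accumulated squared error by a multiple of the error of the best convex combination of the two experts, plus a constant. With more experts, one can feed the outputs of such mixtures into further copies of the same algorithm [3]. Networks of locally trained mixers also appear in machine learning [4].

It is not clear that the guarantee survives this composition. Each unit is greedy and may discard an input that would have been useful together with a third expert. No later unit can undo the choice by extrapolating, since all weights are convex. Section IV shows that the usual hierarchical arrangement already fails for three experts. Presenting the experts repeatedly imitates Gilbert's method [5], which in general reaches the optimum only in the limit. Wolfe's method [6] terminates, but it optimizes over many points jointly. One might therefore expect every finite network to have an error floor.

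We show that a suitable finite network has none. Its wiring depends only on the number of experts, and not on the accuracy, the horizon or the conditioning of the data. We also show that every such network has exponential size. A centralized algorithm competes with the same benchmark using $O(M)$ operations per sample [7], so the exponential cost is the price of local convex training.

The closest earlier result concerns the model of Kearns, Roth and Ryu [8], where agents in a network perform *unconstrained* least-squares fits on a fixed distribution. Bateni et al. [9] proved that two parents per agent suffice there for exact aggregation, by replacing a three-parent fit with a gadget of constant size. Our Lemma 4 is a convexly constrained analogue of that gadget, and we use their device of running all small wirings in parallel and merging the outputs. The main new difficulty is to pass to higher dimensions without extrapolation, in a number of steps that is uniform over arbitrarily degenerate data. We also use the choice of a good time scale from selective prediction [10], [11], Neuberg's theorem on pedal triangles [12], effective quantifier elimination [13], and a counting technique from monotone circuit complexity [14].

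Section II defines the networks. Section III contains the existence theorem and then the lower bound. Section IV works through an example, and Section V lists the remaining questions.

## II. Problem Description

The desired signal $y_t$ and the expert outputs $\hat y_{1,t},\dots,\hat y_{M,t}$ are arbitrary sequences in $[-Y,Y]$. A *network* is a finite directed acyclic graph whose sources are the experts. Every other node is a *unit* with two inputs, which may coincide. A node may feed any number of units, and one node supplies the output $\hat y_t$.

A unit $v$ with inputs $a,b$ runs the algorithm of [1], [2]:

$$\hat y_{v,t}=\lambda_{v,t}\hat y_{a,t}+(1-\lambda_{v,t})\hat y_{b,t},\qquad \lambda_{v,t}=\frac1{1+e^{-\rho_{v,t}}},$$

$$\rho_{v,t+1}=\operatorname{clip}\big[\rho_{v,t}+\mu\,(y_t-\hat y_{v,t})\,\lambda_{v,t}(1-\lambda_{v,t})\,(\hat y_{a,t}-\hat y_{b,t})\big].\tag{1}$$

Here clip is the projection onto the interval where $\lambda\in[\lambda^+,1-\lambda^+]$, with $0<\lambda^+<1/2$. All units use the same $\mu$ and $\lambda^+$. With $\Delta_M$ denoting the probability simplex, the regret is

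$$R_n=\sum_{t=1}^n(y_t-\hat y_t)^2-\min_{\beta\in\Delta_M}\sum_{t=1}^n\Big(y_t-\sum_i\beta_i\hat y_{i,t}\Big)^2 .$$

We call a network **universal** if, for every $\epsilon>0$ and every sufficiently small $\lambda^+$, there is a finite $B$ with the following property. For every $n$, all sequences and all initial weights, $R_n\le\epsilon Y^2n$ holds for all but at most $B$ of the learning rates

$$\mu=2^{-j}/Y^2,\qquad j=0,1,\dots,\lfloor\log_2n\rfloor.$$

Note that the network is fixed before $\epsilon$, and that $B$ depends on neither $n$ nor the data.

For a finite set $S$ in a Euclidean space, let $\Pi(S)$ be the point of $\operatorname{conv}S$ nearest to the origin. It is the unique $c\in\operatorname{conv}S$ with

$$\langle c,s\rangle\ge|c|^2\quad\text{for all }s\in S.\tag{2}$$

Equality holds for every $s$ that has positive weight in a representation of $c$. The map $\Pi$ is continuous and commutes with linear isometries and scalings. If $S$ lies in an affine subspace whose point nearest to the origin is $o$, then $\Pi(S)$ is also the point of $\operatorname{conv}S$ nearest to $o$.

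Assign vectors $a_1,\dots,a_M$ to the experts, and let each unit apply $\Pi$ to the vectors at its two inputs. We call the network **exact** if its output is $\Pi(a_1,\dots,a_M)$ for every such assignment.

## III. A Deterministic Analysis

**Theorem 1:**

(a) A network is universal if and only if it is exact.

(b) For $M=3$ there is an exact network with 721 units.

(c) There is an absolute constant $c$ such that, for every $M\ge2$, there is an exact network with at most $2^{M^c}$ units.

If $j$ is drawn uniformly at random, a universal network satisfies $\mathbb E R_n\le(\epsilon+4B/\log_2n)Y^2n$ on every fixed sequence. Letting $\epsilon$ and $\lambda^+$ decrease slowly with $n$ gives expected regret $o(n)$, uniformly over the data and without adding a unit. Since the initial weights are arbitrary, the same guarantee holds on any fixed time interval. The constants are large, and we do not propose these networks as practical filters.

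The proof occupies Sections III-A to III-D. Section III-E shows that exponential size is necessary.

### A. Exactness and individual sequences

By scaling, take $Y=1$. Let $\xi_t=(\hat y_{i,t}-y_t)_{i\le M}\in[-2,2]^M$. For a positive semidefinite matrix $\Sigma$, let $J(\Sigma)$ be the squared norm of the network's output on vectors with Gram matrix $\Sigma$. Exactness means that $J(\Sigma)=\min_{\beta\in\Delta_M}\beta^T\Sigma\beta$ for all $\Sigma$.

**Lemma 1:** Divide a window of $N$ samples into blocks of length $m$. Let $\Sigma$ be the average of $\xi_t\xi_t^T$ over the window, and let $\theta$ be the mean Frobenius distance of the block averages from $\Sigma$. For all initial weights,

$$\Big|\frac1N\sum_t(y_t-\hat y_t)^2-J(\Sigma)\Big|\le\omega(\lambda^+)+C\Big(\mu m+\theta+\frac1{\mu N}\Big)^{\gamma}.\tag{3}$$

Here $\gamma\in(0,1]$ and the function $\omega$ depend only on the network, $\omega(\lambda^+)\to0$ as $\lambda^+\to0$, and $C$ depends only on the network and $\lambda^+$.

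**Proof:** Let $\delta=\mu m+\theta+1/(\mu N)$. We may assume $\delta\le1$. Write $\hat y_{v,t}-y_t=w_{v,t}^T\xi_t$, where $w_{v,t}\in\Delta_M$ is the effective weight vector of node $v$. Put $\langle w,w'\rangle_\Sigma=w^T\Sigma w'$.

In topological order, choose $\lambda_v^*\in[\lambda^+,1-\lambda^+]$ to minimize the $\Sigma$-seminorm of $w_v^*=\lambda_v^*w_a^*+(1-\lambda_v^*)w_b^*$. This applies $\Pi$ to a slightly shortened segment at each unit. By continuity and compactness, $\|w^*_{\rm out}\|_\Sigma^2$ is within some $\omega(\lambda^+)\to0$ of $J(\Sigma)$.

The state $\rho_t=(\rho_{v,t})_v$ moves by at most $C\mu m$ within a block. Freezing it at the start of each block gives, for any bounded Lipschitz matrix function $F$,

$$\Big|\frac1N\sum_t\langle F(\rho_t),\xi_t\xi_t^T-\Sigma\rangle\Big|\le C(\mu m+\theta).\tag{4}$$

The functions $F$ used below have bounds and Lipschitz constants depending only on the network and $\lambda^+$.

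Fix a unit $v$, and let $\rho_v^*$ correspond to $\lambda_v^*$. Clipping does not increase the distance to $\rho_v^*$. Expand $(\rho_{v,t+1}-\rho_v^*)^2$ using (1), telescope, and apply (4). This gives

$$\frac1N\sum_t(\rho_{v,t}-\rho_v^*)\lambda_{v,t}(1-\lambda_{v,t})\langle w_{a,t}-w_{b,t},w_{v,t}\rangle_\Sigma\le C\delta.\tag{5}$$

Let $E_v^2=\frac1N\sum_t\|w_{v,t}-w_v^*\|_\Sigma^2$, $h=w_a^*-w_b^*$ and $G(\lambda)=\langle h,w_b^*+\lambda h\rangle_\Sigma$. Replacing the inner product in (5) by $G(\lambda_{v,t})$ costs at most $C(E_a+E_b)$. Optimality of $\lambda_v^*$ gives $(\lambda-\lambda_v^*)G(\lambda)\ge(\lambda-\lambda_v^*)^2\|h\|_\Sigma^2$. The sigmoid has slope at most $1/4$, so $(\rho-\rho_v^*)\lambda(1-\lambda)=k(\lambda-\lambda_v^*)$ for some $k\ge2\lambda^+$. Hence the average of $(\lambda_{v,t}-\lambda_v^*)^2\|h\|_\Sigma^2$ is at most $C(\delta+E_a+E_b)$, and

$$E_v\le E_a+E_b+C\sqrt{\delta+E_a+E_b}.$$

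At the experts $E_v=0$. By induction, $E_{\rm out}\le C\delta^\gamma$ with $\gamma=2^{-\text{depth}}$. Applying (4) to $F=w_{\rm out}w_{\rm out}^T$ proves (3). $\Box$

**Proof of Theorem 1(a):** Suppose the network is exact. Partition $\{1,\dots,n\}$ into consecutive cells of length $2^k$, the last possibly shorter. Let $\Sigma_t^k$ be the average of $\xi\xi^T$ over the cell containing $t$, and put $\mathcal E_k=\frac1n\sum_t\|\Sigma_t^k\|_F^2\le16M^2$. The partitions are nested, so

$$\frac1n\sum_t\|\Sigma_t^k-\Sigma_t^l\|_F^2=\mathcal E_k-\mathcal E_l\qquad(k\le l).$$

Fix an integer $q\ge1$, and let $q\le j\le\log_2n-2q$. Apply Lemma 1 with $\mu=2^{-j}$ and $m=2^{j-q}$ to each complete cell of length $2^{j+q}$. The optimal losses of these cells sum to at most the optimal loss on the whole sequence. Jensen's inequality gives

$$\frac{R_n}n\le\omega(\lambda^+)+C\Big(2^{1-q}+\sqrt{\mathcal E_{j-q}-\mathcal E_{j+q}}\Big)^\gamma+2^{2-q},$$

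where the last term covers the incomplete cell. The differences $\mathcal E_{j-q}-\mathcal E_{j+q}$ sum over $j$ to at most $32qM^2$, so at most $32qM^24^q$ of them exceed $4^{-q}$. Take $\lambda^+$ with $\omega(\lambda^+)\le\epsilon/2$, and then take $q$ large. Universality follows with $B=32qM^24^q+3q$.

Conversely, suppose exactness fails for $a_1,\dots,a_M$, which we may take in $[-1,1]^M$. Set $y_t=0$ and let expert $i$ cycle through the coordinates of $a_i$. Then $g=J(\Sigma)-\min_\beta\beta^T\Sigma\beta>0$. For $n$ divisible by $M$, apply Lemma 1 with $N=n$, $m=M$ and $\theta=0$. For small $\lambda^+$ it gives $R_n>gn/2$ for all but a bounded number of the rates. The network is therefore not universal. $\Box$

### B. Two facts about cones

We write $\operatorname{cone}S$ for the set of nonnegative combinations of $S$. The set $S$ *positively spans* a subspace if its cone equals that subspace. We often use Carathéodory's theorem: each vector of $\operatorname{cone}S$ is a positive combination of a linearly independent subset of $S$.

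**Lemma 2:** Let the finite set $X$ positively span $\mathbb R^d$, and let $u\ne0$. Consider the points $c=\Pi(S)$ with $S\subseteq X$, $|S|\le d$ and $\langle c,u\rangle>0$. Then $u$ is in the interior of their cone. In particular, their projections onto $u^\perp$ positively span $u^\perp$.

**Proof:** Write an arbitrary nonzero vector as a positive combination of an independent set $S\subseteq X$. Subtract the largest multiple of $\Pi(S)\neq0$ that leaves all coefficients nonnegative. At least one coefficient vanishes, and we repeat with the remaining set. By (2), the points subtracted have pairwise positive inner products.

Thus $\mathbb R^d$ is covered by finitely many closed cones, each generated by points $\Pi(S)$ with pairwise positive inner products. The cones that contain $u$ cover a neighborhood of $u$. Every generator of such a cone has positive inner product with $u$. $\Box$

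We call $z_0,\dots,z_k$ a *positive circuit* if these vectors have exactly one linear relation up to scale, and its coefficients are all positive. Proper subsets of a positive circuit are independent.

**Lemma 3:** Let $z_0,\dots,z_k$ be a positive circuit, $k\ge1$. Let $b_0,\dots,b_k$ lie in its span, with $\langle b_i,z_j\rangle\ge0$ for $i\ne j$. Then $0\in\operatorname{conv}\{b_i\}$. If also $\langle b_0,z_j\rangle>0$ and $\langle b_j,z_0\rangle>0$ for all $j\ge1$, then the $b_i$ form a positive circuit.

**Proof:** Let $\sum p_jz_j=0$ with $p_j>0$. The matrix $Q_{ij}=p_j\langle b_i,z_j\rangle$ has zero row sums and nonnegative off-diagonal entries, so it generates a finite Markov chain. Its left null vectors are exactly the linear relations among the $b_i$. A stationary distribution gives the first claim. Under the extra hypothesis the chain is irreducible, so the left null space is spanned by a positive vector. $\Box$

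In particular, by (2), the *pedal points* $b_i=\Pi(z_j:j\ne i)$ of a positive circuit again form a positive circuit.

### C. Three experts

Identify the plane with $\mathbb C$, so that $\Pi(wa,wb)=w\Pi(a,b)$ for $w\in\mathbb C$. For a triple $p=(p_1,p_2,p_3)$, with indices modulo 3, put $\Phi(p)_k=\Pi(p_k,p_{k+1})$. This map costs three units.

Call $p$ *good* if the origin is interior to its triangle and the foot of the perpendicular from the origin to each side line lies on the closed side. For good $p$ define

$$\kappa=\prod_k\Phi(p)_k\Big/\prod_kp_k .$$

**Lemma 4:** There are two fixed networks with three outputs each, having 276 and 438 units, that map every good triple $p$ to $\zeta p$ and $\sigma\zeta p$, respectively. Here $\zeta\in\mathbb C$ and $\sigma$ depend on $p$, and $\sigma$ is real and negative. If $\kappa\notin\mathbb R$, then $\zeta\ne0$.

**Proof:** We first prove Neuberg's theorem in the form we need. By reflection, assume $p$ is ordered counterclockwise. Let $\alpha_k=\angle(0,p_k,p_{k+1})$ and $\alpha_k'=\angle(0,p_k,p_{k-1})$. These six angles lie in $(0,\pi/2]$ and sum to $\pi$. Put

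$$u_k=\frac1{1-\mathrm i\cot\alpha_k},\qquad v_k=\frac1{1+\mathrm i\cot\alpha'_k}.$$

Then $\Phi(p)_k=p_ku_k=p_{k+1}v_{k+1}$. Conversely, if $au_j=bv_k=c$, then $c$ lies on $[a,b]$ and is orthogonal to $a-b$, so $c=\Pi(a,b)$. Now

$$\Phi(p)_ku_{k+1}=p_{k+1}v_{k+1}u_{k+1}=\Phi(p)_{k+1}v_{k+1}.$$

So $\Phi(p)$ satisfies the same relations as $p$, with the $u_k$ shifted by one place. Three applications give $\Phi^3(p)=\kappa p$, where $\kappa=u_1u_2u_3=v_1v_2v_3$.

By concavity of $\log\sin$, we have $|\kappa|^2=\prod\sin\alpha_k\sin\alpha_k'\le2^{-6}$. Also $\arg\kappa=3\pi/2-\sum\alpha_k$, so $\operatorname{Re}\kappa<0$.

Call $w$ a *multiplier of cost $c$* if a fixed network with $c$ units maps $sp$ to $swp$ for all $s\in\mathbb C$. Thus $1$ has cost 0 and $\kappa$ has cost 9. By composition, a product of multipliers is a multiplier and the costs add. Likewise $\Pi(w,w')$ is a multiplier, at three units more than the sum of the costs. Define

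$$U_0=1,\quad V_0=\Pi(1,\kappa),\quad U_{j+1}=V_j^2,\quad V_{j+1}=\Pi(U_j^2,V_j^2),$$

$$\zeta=V_0V_1^2U_3,\qquad \zeta'=V_3\,\Pi(V_1^2,\,V_0U_1^2).$$

The costs of $(U_j,V_j)$ for $j=0,1,2,3$ are $(0,12)$, $(24,27)$, $(54,105)$ and $(210,321)$. Hence $\zeta$ costs 276 and $\zeta'$ costs 438.

If $\kappa$ is real, then $V_0=0$ and $\zeta=\zeta'=0$. Otherwise $V_0$ is a nonzero interior point of $[1,\kappa]$, and (2) gives $\operatorname{Re}(1/V_0)=1$. Write $1/V_0=z(\tau)$, where $z(\tau)=1+\mathrm i\tau$. Since $|V_0|\le1/8$, we have $\tau^2\ge63$.

For every real $\tau\neq0$,

$$\Pi\big(1,z(\tau)^2\big)=\frac1{z(-\tau/2)},\tag{6}$$

$$\Pi\big(z(\tau),z(-\tau/2)^2\big)=\sigma\,z(-\tau/8),\qquad \sigma=\frac{1-\tau^2/8}{1+\tau^2/64}.\tag{7}$$

To check these, minimize over the whole line through the two points. The weight on the second point is $1/(\tau^2+4)$ in (6) and $\frac9{16}(1+\tau^2/64)^{-1}$ in (7). Both weights lie in $(0,1)$, and substituting them gives the stated values.

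By (6) and induction, $U_j/V_j=z((-1/2)^j\tau)$ and all $U_j,V_j$ are nonzero. Multiplying (7) by $V_0V_1^2V_3$ gives $\zeta'=\sigma\zeta$. Finally, $\sigma<0$ because $\tau^2>8$. $\Box$

**Proof of Theorem 1(b):** Given the inputs $p$, compute $\Phi(p)$ and apply both networks of Lemma 4 to it. Join their first outputs by one unit. Merge the result with the three points of $\Phi(p)$ by three more units. The total is $3+276+438+1+3=721$.

Every node lies in the convex hull of the inputs, so merging returns the optimum whenever one of the merged points is optimal. If the optimum lies on a side, it is a point of $\Phi(p)$. Otherwise the triangle is nondegenerate and has the optimum in its interior. We then take the optimum as the origin of its plane.

We claim that $\Phi(p)$ is good. By Lemma 3 it has the origin in its interior. If $p$ is good, the proof of Lemma 4 shows that the feet for $\Phi(p)$ lie on its sides.

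If $p$ is not good, we use two facts: at most one side of a triangle subtends an acute angle at an interior point, and a side that subtends a non-acute angle has its foot in its interior. After relabeling, $\Pi(p_1,p_2)=p_1$, and this side subtends an acute angle. So $f=\Pi(p_3,p_1)$ is an interior foot. The side $[f,p_1]$ of $\Phi(p)$ has foot $f$ and subtends an acute angle. The other two sides of $\Phi(p)$ therefore have interior feet, which proves the claim.

The joining unit now outputs $\Pi(\zeta\Phi(p)_1,\sigma\zeta\Phi(p)_1)=0$, since $\sigma<0$. $\Box$

### D. Any number of experts

Fix $d\ge2$. A *step* adjoins the point $\Pi(S)$ for one set $S$ of at most $d$ available points. A *round* performs all currently possible steps at once. A point obtained in $D$ rounds can be obtained in at most $d^D$ steps.

A *normalized simplex* is a set $A$ of $d+1$ points of $\mathbb R^d$ whose largest norm is 1 and whose convex hull has the origin in its interior.

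**Proposition:** From every normalized simplex, the origin can be obtained in $d^{O(1)}$ steps.

The proof has three parts. Lemma 5 produces very small points quickly. Lemma 6 turns any sufficiently small point into the origin itself. Quantifier elimination then bounds how small is sufficient.

**Lemma 5:** From a normalized simplex $A$ and a point $x$, one can obtain a point of norm at most $|x|^2$ in five rounds, using at most $4d+3$ steps.

**Proof:** Assume $x\ne0$, and write $-x$ as a positive combination of an independent set $S\subset A$. If $|S|<d$, then $\Pi(S\cup\{x\})=0$. Otherwise $S\cup\{x\}$ is a positive circuit. All but at most one of its pedal points have norm at most $|x|$. Taking pedal points again gives a positive circuit $X$ of $d+1$ points, all of norm at most $|x|$.

Choose $a\in A$ with $|a|=1$. By Lemma 2 and Carathéodory's theorem, $-a$ is a positive combination of at most $d$ points $c_j$. Each $c_j$ is obtained from $X$ in one step and satisfies $\langle c_j,a\rangle<0$. Hence $g_j=\Pi(a,c_j)$ is interior to $[a,c_j]$, and

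$$\langle g_j,a\rangle=|g_j|^2\le|x|^2 .$$

Modulo $a$, each $g_j$ is a positive multiple of $c_j$. So some convex combination of the $g_j$ is a multiple of $a$, and by the display its norm is at most $|x|^2$. One step applied to the $g_j$ finishes the proof. $\Box$

**Lemma 6:** There is an absolute constant $D$ with the following property. For every $d\ge2$ and $\eta>0$ there is $\delta>0$ such that the origin is obtained from $A\cup\{x\}$ in $D$ rounds whenever $|x|\le\delta$ and $A$ is a normalized simplex whose hull contains $\pm\eta e_1,\dots,\pm\eta e_d$. Here $e_1,\dots,e_d$ is the standard basis.

**Proof:** Consider any sequence of such pairs $(A_\nu,x_\nu)$ with $x_\nu\to0$. It suffices to obtain the origin along a subsequence, in a number of rounds bounded by an absolute constant. We pass to subsequences freely, so assume $A_\nu\to A$, which is again a normalized simplex. Our aim is to construct points that lie *exactly* in a hyperplane through the origin and surround the origin within it.

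Put $s_0=1$ and $s_1=|x_\nu|$. Repeated use of Lemma 5 gives points with norms $s_2,\dots,s_{12}$, where $s_{l+1}\le s_l^2$. If one of these is zero we are done, so assume they are positive. The scales depend on $\nu$, and $s_{l+1}/s_l\to0$.

Say that $z$ *appears at level $l$* if we have constructed points $z_\nu$ with $z_\nu/s_l\to z$. The points of $A$ appear at level 0, and some unit vector appears at every level. We use one rule throughout.

*Rule.* Let $Z$ be a nonempty set of vectors appearing at level $l$. Let $W$ be an independent, possibly empty, set of vectors appearing at levels less than $l$, with $|Z|+|W|\le d$. Then, after one round, the minimum-norm point of $\operatorname{conv}Z+\operatorname{cone}W$ appears at level $l$.

To prove the rule, write $c_\nu=\Pi(Z_\nu\cup W_\nu)=\sum\alpha_zz_\nu+\sum\beta_ww_\nu$. Both $c_\nu$ and the first sum are $O(s_l)$. Let $l(w)$ be the level of $w$. By independence, the rescaled weights $\beta_ws_{l(w)}/s_l$ are bounded, and so $\beta_w\to0$. Along a subsequence the $\alpha_z$ and the rescaled weights converge, and $c_\nu/s_l\to c\in\operatorname{conv}Z+\operatorname{cone}W$. From (2) we get $\langle c,z\rangle\ge|c|^2$ for $z\in Z$ and $\langle c,w\rangle\ge0$ for $w\in W$. These inequalities identify $c$ as the minimum-norm point.

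*Part 1: at every level, a positively spanning set appears.* This is clear at level 0. Let $l\ge1$, and let $u\ne0$ appear at level $l$. For $z\ne0$, let $C(z)$ be the set given by Lemma 2 for $A$ and $-z$. Its members appear at level 0.

The nonzero projections of $C(u)$ onto $u^\perp$ have a nontrivial nonnegative relation. Hence $-u$ lies in the cone of those members of $C(u)$ that are not parallel to $u$. This gives a positive circuit $u,w_1,\dots,w_k$ with $w_j\in C(u)$ and $2\le k\le d$.

Let $b_0=\Pi(w_1,\dots,w_k)$, which appears at level 0. For $i\ge1$, let $b_i$ be the minimum-norm point of $u+\operatorname{cone}\{w_j:j\ne i\}$, which appears at level $l$. All these vectors are nonzero. For $i,j\ge1$ we have $\langle b_0,w_j\rangle>0$, $\langle b_i,u\rangle>0$, and $\langle b_i,w_j\rangle\ge0$ when $j\ne i$. By Lemma 3 the $b_i$ form a positive circuit.

Next let $b_0'=\Pi(b_1,\dots,b_k)$. For $i\ge1$, let $b_i'$ be the minimum-norm point of $\operatorname{conv}\{b_j:j\ne0,i\}+\operatorname{cone}\{b_0\}$. This is defined because $k\ge2$. All the $b_i'$ are nonzero and appear at level $l$, and by Lemma 3 their hull contains 0.

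For each $z=b_i'$ and each $c\in C(z)$, the rule makes the vector $z-\langle z,c\rangle c/|c|^2$ appear at level $l$. Its coefficient of $c$ is positive. Suppose a linear functional $\psi$ is nonnegative on all these vectors and on the $b_i'$. Then $\psi$ vanishes at some $z=b_i'$, and so it is nonnegative on $C(z)$. It also vanishes at the interior point $-z$ of $\operatorname{cone}C(z)$, so $\psi=0$. These vectors therefore positively span $\mathbb R^d$.

*Part 2: directions can be copied and reversed.* Let $z\ne0$ appear at level $l$. We claim:

(i) At every level $l'\ge l+2$, both a positive and a negative multiple of $z$ appear.

(ii) If $y$ appears at a level $l'\ge l+3$, so does its projection onto $z^\perp$.

Apply Lemma 2 to $-z$ and the spanning set at level $l+1$. Then apply the rule to each resulting vector, with $W=\{z\}$. This gives vectors at level $l+1$ that positively span $z^\perp$.

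At level $l'\ge l+2$, choose $y$ with $\langle y,z\rangle$ of the desired sign. Among the vectors just obtained, choose an independent set $W$ whose cone contains the negative of the projection of $y$ onto $z^\perp$. Then $|W|\le d-1$, and the rule yields the component of $y$ along $z$. This proves (i). For (ii), apply the rule to $y$ with whichever multiple of $z$ at level $l+2$ has nonpositive inner product with $y$.

*Part 3: a good triple appears.* Some two points of $A$ have negative inner product, and no two are parallel. They determine lines $\ell_1,\ell_2$ that span a plane $E$. Let $\ell_1',\ell_2'$ be their perpendiculars in $E$. By Part 2, nonzero vectors on $\ell_1'$ and $\ell_2'$ appear at level 3. So at level 6 a nonzero vector of $\ell_1$ appears, and we may project vectors of $E$ onto any of the four lines.

Identify $E$ with $\mathbb C$ by a similarity, so that this vector is 1 and $\ell_2=e^{\mathrm i\phi}\mathbb R$ with $0<\phi<\pi/2$. Project successively onto $\ell_2,\ell_1',\ell_2',\ell_1,\ell_2$. With $h=\sin\phi\cos\phi$ and $r=h^2\cos\phi$, the vectors

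$$p_1=1,\qquad p_2=\mathrm ih,\qquad p_3=-re^{\mathrm i\phi}$$

appear at level 6. The sides of this triangle subtend the angles $\pi/2$, $\pi/2+\phi$ and $\pi-\phi$. Hence $p$ is good, and all three feet are interior to their sides.

Each foot is a nonzero real multiple of $\mathrm i(p_k-p_{k+1})$. So $\kappa$ is a nonzero real multiple of $\mathrm i$ times

$$\prod_k\Big(1-\frac{p_{k+1}}{p_k}\Big)=\sum_k\Big(\frac{p_k}{p_{k+1}}-\frac{p_{k+1}}{p_k}\Big).$$

The real part of this sum is $\cos^3\phi/r+r\sin^2\phi/\cos\phi>0$. Thus $\kappa\notin\mathbb R$.

*Part 4: two exactly parallel segments.* The actual triple $p_\nu$ spans an affine plane that need not contain the origin. Take the point of that plane nearest to the origin as its zero. The strict conditions of Part 3 are open, so $p_\nu$ is good in that plane for large $\nu$.

Apply the two networks of Lemma 4 to $p_\nu$. Call their first two outputs $a_\nu,b_\nu$ and $a_\nu',b_\nu'$. Because $\sigma$ is real, $a_\nu'-b_\nu'$ is exactly parallel to $a_\nu-b_\nu$.

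By continuity, these four points divided by $s_6$ converge to $a=\zeta p_1$, $b=\zeta p_2$, $\sigma a$ and $\sigma b$. Here $\zeta\ne0$ and $\sigma<0$ are the values for $p$. Since $a\perp b$, the points $f_\nu=\Pi(a_\nu,b_\nu)$ and $f_\nu'=\Pi(a_\nu',b_\nu')$ are interior to their segments for large $\nu$. Therefore

$$f_\nu,\ f_\nu'\in H_\nu:=(a_\nu-b_\nu)^\perp .$$

Their rescaled limits are $f=\Pi(a,b)\ne0$ and $\sigma f$.

*Part 5: surrounding the origin in $H_\nu$.* The projection of $a$ onto $f^\perp$ is a nonzero multiple of $a-b$. By Part 2, such a multiple appears at level 9.

Apply Lemma 2 to $-f$ and the spanning set at level 12, and project the resulting vectors onto $(a-b)^\perp$. We obtain vectors

$$y_j=q_j-t_jf,\qquad t_j>0,\quad q_j\in E^\perp,$$

where the $q_j$ positively span $E^\perp$. If $d=2$, these vectors are not needed.

If $d\ge3$, apply the rule with $Z=\{y_j\}$ and $W=\{a,b\}$. It produces points $q_{j,\nu}$ with rescaled limit $q_j=y_j+t_jf$. The rescaled weights of $a_\nu$ and $b_\nu$ converge to the coefficients of $t_jf$ in the basis $a,b$, and both coefficients are positive. So for large $\nu$, equality holds in (2) for both $a_\nu$ and $b_\nu$. This gives $q_{j,\nu}\in H_\nu$ exactly.

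The limits $f,\sigma f,q_j$ positively span $(a-b)^\perp=\mathbb Rf\oplus E^\perp$. It follows that the hull of $f_\nu,f'_\nu,q_{j,\nu}$ contains the origin for large $\nu$. Otherwise, separating unit vectors in $H_\nu$ would have a limit point in $(a-b)^\perp$ with nonnegative inner product with a positively spanning set, which is impossible.

Since $\dim H_\nu=d-1$, at most $d$ of these points already have the origin in their hull. One more step produces it. Each part used a number of rounds independent of $d$, $\eta$ and the sequence, which proves the lemma. $\Box$

**Proof of the Proposition:** We use the following case of [13, Theorem 14.16]. Consider a formula over the reals with one free variable and two quantifier blocks of at most $k$ variables each. Suppose its polynomials have degree at most 2 and integer coefficients of at most $b$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $b\,2^{O(k^2)}$ bits.

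For an integer $j\ge1$, consider this statement about $\delta>0$:

> For every normalized simplex $A$ whose hull contains all $\pm2^{-j}e_i$, and every $x$ with $|x|\le\delta$, the origin is obtained from $A\cup\{x\}$ in $d^D$ steps.

This is a formula of the above type with $k=d^{O(1)}$ and $b=O(j)$. The universal variables are $A$, $x$ and the weights that represent the points $\pm2^{-j}e_i$. The existential variables are the constructed points and their weights. Each step is expressed by (2), with a finite disjunction over the choice of inputs.

The statement is monotone in $\delta$, and by Lemma 6 it holds for some $\delta>0$. If the supremum of such $\delta$ is finite, it is a positive root of a nonzero polynomial in the quantifier-free formula. By Cauchy's root bound, the statement holds for $\delta=2^{-jK}$, where $K=2^{d^{O(1)}}$ does not depend on $j$.

Now let $A$ be any normalized simplex, and let $r$ be the distance from the origin to the boundary of its hull. One step, applied to the nearest facet, gives a point of norm $r$. Some vertex $a$ has weight $w\le1/(d+1)$ in the representation of the origin, and the opposite facet contains $-wa/(1-w)$. So $r\le1/d\le1/2$.

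Choose $j\ge1$ with $2^{-j}\le r<2^{1-j}$. Then $r^2\le2^{-j}$, so $1+\lceil\log_2K\rceil=d^{O(1)}$ applications of Lemma 5 give a point of norm at most $2^{-jK}$. Another $d^D$ steps give the origin. $\Box$

**Proof of Theorem 1(c):** One unit is exact for $M=2$. Let $M\ge3$ and $d=M-1$, and suppose there is an exact network for $d$ inputs with $S_{M-1}$ units. One copy of it performs one step, with inputs repeated if necessary.

Let $L=d^{O(1)}$ be the bound in the Proposition. Build all the ways of wiring $L$ successive copies to the experts and to earlier copies. There are at most $(M+L)^{dL}$ such wirings. Merge their final outputs by a tree of units.

Let $o=\Pi(a_1,\dots,a_M)$. If $o$ lies in the hull of $d$ of the inputs, some wiring outputs it. Otherwise the inputs are affinely independent and $o$ is in the relative interior of their hull. Taking $o$ as the origin of their affine span and rescaling gives a normalized simplex, so again some wiring outputs $o$. All nodes lie in the hull of the inputs, so the merging tree returns $o$.

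Finally, $S_M\le(M+L)^{dL}(LS_{M-1}+1)$, which gives $\log_2S_M=M^{O(1)}$. $\Box$

### E. Exponential size is necessary

We now give a family of instances that no small network can solve simultaneously. They are almost identical at the unit scale, but their optimal combinations use different experts.

**Theorem 2:** For $M\ge10$, every universal network has more than $2^{(M-3)/8}$ units.

**Proof:** By Theorem 1(a) the network is exact. Let $m=\lfloor M/2\rfloor-1\ge4$. Place two points near each of the $m+1$ vertices of a regular simplex centered at the origin of $\mathbb R^m$. Add one more point if $M$ is odd. Choose these points $a_1,\dots,a_M$ so that any $m$ of them are independent.

A *transversal* $T$ selects one index from each pair. If the pairs are close enough to the vertices, each of the $2^{m+1}$ transversals gives a positive circuit. Let $c_v$ be the vector at node $v$ on the input $(a_i)$.

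Fix $T$ and run the network on the vectors

$$\big(a_i,\ \delta\,\mathbf 1[i\notin T]\big)\in\mathbb R^{m+1},\qquad\delta>0.$$

Choose an optimal mixing weight at every unit. This gives each node an effective weight vector in $\Delta_M$. By exactness the output is zero. Its last coordinate forces the output weights to be supported in $T$, so they are the normalized coefficients of the positive relation on $T$.

Let $\delta\to0$ along a sequence on which all mixing weights converge. By continuity of $\Pi$, the limiting weight vectors $w_v^T$ satisfy

$$\sum_iw^T_{v,i}\,a_i=c_v,\qquad \operatorname{supp}w_{\rm out}^T=T.\tag{8}$$

The support at a unit is the union of the supports of those inputs that have positive mixing weight. Start at the output. While the support has more than $m/2$ elements, move to such an input with the largest support. Each move keeps at least half of the support. We stop at a node $v$ with

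$$\operatorname{supp}w_v^T\subseteq T,\qquad m/4<|\operatorname{supp}w_v^T|\le m/2.$$

This node is a unit, since $m/4\ge1$.

Suppose two transversals $T,T'$ stop at the same unit $v$. By (8), $w_v^T-w_v^{T'}$ is a linear relation among at most $m$ of the $a_i$, so it is zero. Thus all transversals that stop at $v$ contain one fixed set of more than $m/4$ indices. There are fewer than $2^{m+1-m/4}$ such transversals. Hence the network has more than $2^{m/4}\ge2^{(M-3)/8}$ units. $\Box$

## IV. Examples

We compare the networks on a signal whose steady state can be calculated by hand. Let $y_t=0$, and let three experts repeat the pairs $(1,0)$, $(0,1)$ and $(-2,-1)$. The combination $\beta=(1/2,1/4,1/4)$ has zero loss. The losses below are limits of the time-averaged loss as $n\to\infty$, then $\mu\to0$, then $\lambda^+\to0$, as given by Lemma 1.

In the first case, we mix two experts and then mix the result with the third. All three orders leave an error floor.

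| First pair | Output of the first unit | Limiting average loss |
|---|---|---|
| 1, 2 | $(1/2,\ 1/2)$ | $1/68$ |
| 2, 3 | $(-1/2,\ 1/2)$ | $1/20$ |
| 3, 1 | $(1/10,\ -3/10)$ | $1/340$ |

In the second case, we use the network of Theorem 1(b). The triple $(1,\mathrm i,-2-\mathrm i)$ is good, and both it and its image under $\Phi$ have $\kappa=(-7+\mathrm i)/100$. This gives $\tau=-107$ and $\sigma=-91528/11513$. The joining unit receives two error signals in the exact ratio $1:\sigma$. It cancels them with the weight $\lambda=91528/103041$, and the limiting average loss is zero.

## V. Conclusion

The two-expert sigmoid mixture is a complete building block for convex aggregation. For any number of experts, finitely many locally trained copies reproduce the optimal convex combination exactly in the steady state. The same network competes with that combination on every individual sequence, for all but a bounded number of dyadic learning rates. The smallest such network has $2^{M^{\Theta(1)}}$ units.

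Two questions remain open. The first is the correct power of $M$ in the exponent. The second is whether a fixed finite network can do without the exceptional learning rates.
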